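# Products of Infinite-Width Networks: When Is a Radon-Domain Native Space an Algebra?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radon-domain $L_p$ regularization connects kernel methods ($p=2$) with shallow neural networks ($p=1$). We determine when the associated native spaces are closed under pointwise multiplication. For a Bessel operator of any order that makes sampling continuous, and in every dimension $d\ge2$, this happens if and only if $1<p\le3$. The best constant in the product inequality stays bounded as $d\to\infty$ if and only if $1<p\le2$. For $2<p\le3$, it lies between two positive powers of $d$. On the unit ball, the ReLU$^k$ spaces are algebras for all $1<p<\infty$, with dimension-free constants, and they are stable under smooth outer layers. The proofs combine an exact Radon-domain formula for products with an averaging over random planes.

## 1 Introduction

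Unser [15] associates a native space with an isotropic operator $\mathrm L$ and an exponent $p$. Its norm is the $L_p$ norm of the filtered Radon transform of $\mathrm Lf$. Regularized learning in this space produces radial basis functions for $p=2$ and shallow networks for the total-variation norm ($p=1$). The members of the space are infinite-width networks whose output weights have an $L_p$ density.

We ask whether the product of two such networks is again one. A product is what a gating unit computes, and closure under products is the first step toward absorbing further layers into a single one.

The two ends of the scale behave differently. For $p=2$, the native space is locally a Sobolev space, and these are algebras [14]. For $p=1$, E and Wojtowytsch [6] showed that even the product of two ReLU neurons can leave the space. The spectral Barron norms, which are weighted $L_1$ norms of the Fourier transform, obey a product rule by Young's inequality (see, e.g., [8]), but they define other spaces.

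For the remaining exponents, the closest result we know is that of He and Tian [7]. They place the ReLU$^k$ space between two Sobolev spaces and show that the gap of $(d-1)|1-2/p|$ derivatives is sharp. A product estimate obtained through these embeddings therefore loses smoothness in proportion to the dimension.

The purpose of this paper is to obtain product estimates without loss and to find where they fail. The contributions are as follows.

1. **The exact range of exponents.** For $\mathrm L=(\mathrm I-\Delta)^{\gamma/2}$ with $\gamma>1/p$, the native space on $\mathbb R^d$ is an algebra exactly when $1<p\le3$ (Theorem 1). The threshold depends neither on $d\ge 2$ nor on $\gamma$.
2. **A second threshold in high dimension.** The constant is dimension-free exactly for $1<p\le2$, which is the reflexive range of Unser's representer theorem. It grows polynomially for $2<p\le3$.
3. **ReLU networks and depth.** On the ball, the obstruction of [6] disappears for every $1<p<\infty$. Smooth layers placed on top of finitely many members of the space produce no new functions (Theorem 2).
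4. **A product formula.** In the plane, multiplication of a high-frequency function by a band-limited one is an explicit sum of sector multipliers in the Radon domain (Lemma 3).

Section 2 sets up the spaces. Section 3 derives the main results from two supporting estimates, which are proved in Section 4.

## 2 Mathematical Preliminaries

### 2.1 Notations

Unless $p=1$ is allowed explicitly, $1<p<\infty$ and $q=p/(p-1)$. Functions are complex-valued. Restricting to real ones changes the product constants by a factor of at most $4$. We write $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ and call the support of $\hat f$ the *spectrum* of $f$. We put $\langle t\rangle=(1+t^2)^{1/2}$ and $e_\theta=(\cos\theta,\sin\theta)$. The space $H_p^\gamma$ on the line has the norm $\|\langle D\rangle^\gamma u\|_{L_p}$.

The constant in $\lesssim$ may depend on $p$ and on smoothness indices. It does not depend on $d$ unless we say so.

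Fix a real, even, smooth $\psi$ supported in $\frac14\le|\omega|\le1$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}\omega)=1$ for $\omega\neq0$. On the line, the Mikhlin and Littlewood–Paley theorems [12] give
$$\Big\|\sum_j\varepsilon_j\langle2^j\rangle^\gamma\psi(2^{-j}D)u\Big\|_{L_p}\lesssim\|u\|_{H_p^\gamma}\qquad(|\varepsilon_j|\le1),\tag{1}$$
$$\Big\|\sum_ju_j\Big\|_{H_p^\gamma}^p\lesssim\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_j\langle2^j\rangle^\gamma u_j\Big\|_{L_p}^p.\tag{2}$$
In (2), the $\varepsilon_j$ are independent random signs and $u_j$ has spectrum in $2^{j-3}\le|\omega|\le2^{j+1}$.

We also use the Plancherel–Pólya inequality. If $u$, defined on $\mathbb R$ or $\mathbb R^2$, has spectrum in the unit ball and the points $z_n$ are $1$-separated, then
$$\sum_n|u(z_n)|^p\lesssim\|u\|_{L_p}^p.\tag{3}$$

### 2.2 Native Spaces

Let $\xi$ be uniformly distributed on $\mathbb S^{d-1}$. For a function $a$ on $\mathbb R\times\mathbb S^{d-1}$, put $a_\xi=a(\cdot,\xi)$ and
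$$\mathrm Ba(x)=\mathbb E\,a_\xi(\xi\cdot x),\qquad\|a\|_{p,\gamma}=\big(\mathbb E\|a_\xi\|_{H_p^\gamma}^p\big)^{1/p}.$$
The operator $\mathrm B$ is the normalized adjoint of the Radon transform $\mathrm R$. It annihilates functions that are odd under $(t,\xi)\mapsto(-t,-\xi)$. It is injective on even ones, because $\mathrm R(\mathcal S(\mathbb R^d))$ is dense in the even parts of $L_q$ and $C_0$ [15, Lemma 2].

**Definition 1.** For $\gamma\ge0$, let $\mathcal N_p^\gamma(\mathbb R^d)=\{\mathrm Ba:\|a\|_{p,\gamma}<\infty\}$. The *profile* of $f$ is the unique even $a$ with $f=\mathrm Ba$, and $\|f\|_{p,\gamma}$ is the norm of the profile.

This is the native space of [15] for $\mathrm L=(\mathrm I-\Delta)^{\gamma/2}$, with the norm multiplied by $|\mathbb S^{d-1}|^{1/q}$. Its activation $\rho_\gamma$ is given by $\hat\rho_\gamma=\langle\omega\rangle^{-\gamma}$. For $p=1$, the space consists of the functions $\int\rho_\gamma(\xi\cdot x-\tau)\,d\mu(\tau,\xi)$, normed by the total variation of the unique even measure $\mu$.

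We use the following properties.

- The inequality $\|\mathrm Ba\|_{p,\gamma}\le\|a\|_{p,\gamma}$ holds whether or not $a$ is even.
- A radial Fourier multiplier acts on each $a_\xi$ as the corresponding even multiplier. Thus (1) and (2) hold for the norms $\|\cdot\|_{p,0}$ and $\|\cdot\|_{p,\gamma}$, with the same constants.
- For $\lambda>0$, $\|f(\lambda\,\cdot)\|_{p,0}=\lambda^{-1/p}\|f\|_{p,0}$.
- By the Hahn–Banach theorem, every tempered distribution satisfies
$$\|f\|_{p,0}=\sup\{|\langle f,\varphi\rangle|:\varphi\in\mathcal S(\mathbb R^d),\ \|\mathrm R\varphi\|_{q,0}\le1\},\tag{4}$$
with the value $\infty$ outside the space. The norms are therefore lower semicontinuous under distributional convergence.
- By the Fourier-slice theorem, the profile of $f\in\mathcal S(\mathbb R^d)$ satisfies
$$\hat a_\xi(\omega)=c_d|\omega|^{d-1}\hat f(\omega\xi),\qquad c_d=\frac{|\mathbb S^{d-1}|}{2(2\pi)^{d-1}}.\tag{5}$$
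Hence $\mathcal D=\{f:\hat f\in C_c^\infty(\mathbb R^d\setminus\{0\})\}$ is dense in $\mathcal N_p^\gamma$ for $p>1$.
- For $\gamma>1/p$, each evaluation $f\mapsto f(x)$ has norm $\|\rho_\gamma\|_{L_q}<\infty$. This number is independent of $d$, which justifies our normalization when dimensions are compared.

### 2.3 Averages over Random Subspaces

Averaging low-dimensional estimates over rotations is a classical source of dimension-free bounds [10, 13]. We need it in the following form.

**Lemma 1.** *Let $O:\mathbb R^m\to\mathbb R^d$ be a uniformly distributed linear isometry. Let $F$ be a random element of $\mathcal N_p^\gamma(\mathbb R^m)$, possibly dependent on $O$. Then*
$$\big\|\mathbb E\,F(O^{\mathsf T}\cdot)\big\|_{p,\gamma}\le\big(\mathbb E\|F\|_{p,\gamma}^p\big)^{1/p}.$$
*For $m=1$, the norm on the right is that of $H_p^\gamma$.*

*Proof.* Let $c$ be the profile of $F$ and let $e$ be an independent uniform point of $\mathbb S^{m-1}$. Then $Oe$ is uniform, and the function on the left is $\mathrm Ba$ with $a_\xi=\mathbb E[c_e\mid Oe=\xi]$. Apply Jensen's inequality. ∎

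Two independent uniform directions can be realized as
$$\xi=Oe_\theta,\qquad\eta=Oe_{\theta+\alpha}.\tag{6}$$
Here $O$ (with $m=2$), $\theta$ and $\alpha$ are independent, $\theta$ is uniform, and $\alpha$ has density $w(\alpha)\propto|\sin\alpha|^{d-2}$ with respect to $d\alpha/2\pi$.

## 3 Multiplication in the Native Spaces

### 3.1 Characterization of the Algebra Property

Let $A_d(p,\gamma)\in(0,\infty]$ be the best constant in
$$\|fg\|_{p,\gamma}\le A_d(p,\gamma)\,\|f\|_{p,\gamma}\|g\|_{p,\gamma}.$$
By the closed-graph and uniform-boundedness theorems, it is finite exactly when the space is closed under multiplication.

**Theorem 1.** *Let $d\ge2$, $1\le p<\infty$ and $\gamma>1/p$. Then $\mathcal N_p^\gamma(\mathbb R^d)$ is an algebra if and only if $1<p\le3$. More precisely:*

1. *If $1<p\le2$, then $A_d(p,\gamma)\lesssim1$.*
2. *If $2<p\le3$ and $\delta=\frac12-\frac1p$, then $d^{\delta/2}\lesssim A_d(p,\gamma)\lesssim d^{4\delta}$.*
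3. *If $p=1$ or $p>3$, then $A_d(p,\gamma)=\infty$.*

The upper bounds rest on two propositions. Call a pair $(f,g)$ with profiles $a,b$ *elementary* if the Fourier transforms of $a$ and $b$ in $t$ belong to $C_c^\infty(\mathbb R\times\mathbb S^{d-1})$, the spectrum of $g$ lies in $|\omega|\le1$, and one of the following holds:

- (H) the spectrum of $f$ lies in $|\omega|\ge8$;
- (L) the spectrum of $f$ lies in $|\omega|\le16$.

**Proposition 1 (Elementary products).** *Let $(f,g)$ be elementary.*

1. *If $1<p\le2$, then $\|fg\|_{p,0}\lesssim\|f\|_{p,0}\|g\|_{p,0}$.*
2. *The same holds if $p=3$, $d=2$, and both spectra lie in $|\omega|\ge\frac14$.*
3. *If $1<p<\infty$ and $r\ge1$, then $\|fg\|_{p,0}\lesssim r^{1/q}\|\langle t/r\rangle a\|_{p,0}\|\langle t/r\rangle b\|_{p,0}$.*

**Proposition 2 (Lifting from the plane).** *For $\gamma>\frac13$, we have $A_d(3,\gamma)\lesssim d^{2/3}A_2(3,\gamma)$.*

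*Proof of Theorem 1.*

**Upper bounds.** We use Bony's paraproduct decomposition [4]. Suppose first that $1<p\le2$ or $(p,d)=(3,2)$. Let $f,g\in\mathcal D$, with dyadic pieces $f_j=\psi(2^{-j}|D|)f$ and $g_k$. We estimate $\sum_{j\ge k}f_jg_k$. The terms with $j<k$ are treated by exchanging $f$ and $g$.

Fix $k$. Let $F$ be a linear combination of the $f_j$ with $j\ge k+5$, or one $f_j$ with $k\le j\le k+4$. Then $(F(2^{-k}\cdot),g_k(2^{-k}\cdot))$ is elementary, with both spectra in $|\omega|\ge\frac14$. Proposition 1 and scaling give
$$\|Fg_k\|_{p,0}\lesssim2^{k/p}\|F\|_{p,0}\|g_k\|_{p,0}.\tag{7}$$
For $j\ge k+5$, the spectrum of $f_jg_k$ lies in $2^{j-3}\le|\omega|\le2^{j+1}$. Apply (2), then (7) with $F=\sum_{j\ge k+5}\varepsilon_j\langle2^j\rangle^\gamma f_j$, and then (1). This yields
$$\Big\|\sum_{j\ge k+5}f_jg_k\Big\|_{p,\gamma}\lesssim2^{k/p}\|f\|_{p,\gamma}\|g_k\|_{p,0}.$$
Each of the five remaining products has spectrum in $|\omega|\le2^{j+1}$. Hence $\|f_jg_k\|_{p,\gamma}\lesssim\langle2^j\rangle^\gamma\|f_jg_k\|_{p,0}$, and (7) and (1) give the same bound. Finally,
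$$\sum_{k\in\mathbb Z}2^{k/p}\|g_k\|_{p,0}\lesssim\sum_{k\in\mathbb Z}2^{k/p}\langle2^k\rangle^{-\gamma}\|g\|_{p,\gamma}\lesssim\|g\|_{p,\gamma}.$$
The inequality extends from $\mathcal D$ by density, since norm convergence implies uniform convergence. This proves Item 1. With Proposition 2, it also gives $A_d(3,\gamma)\lesssim d^{2/3}$.

For $2<p<3$, write $\gamma=1/p+\epsilon$. Consider the bilinear map that sends $(a,b)$ to the profile of $\mathrm Ba\cdot\mathrm Bb$. We interpolate it by the complex method, with parameter $6\delta$, between $L_2(\mathbb S^{d-1};H_2^{1/2+\epsilon})$ and $L_3(\mathbb S^{d-1};H_3^{1/3+\epsilon})$. The interpolation space is $L_p(\mathbb S^{d-1};H_p^\gamma)$, with equivalence constants that come from the line alone [3, Theorems 4.4.1, 5.1.2, 6.4.5]. Thus $A_d(p,\gamma)\lesssim(d^{2/3})^{6\delta}=d^{4\delta}$.

**Lower bound for $p>2$.** Let $r=\sqrt d/2$ and $\hat u(\omega)=e^{-(1-ir)\omega^2}$. Then
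$$|u(t)|=(4\pi\langle r\rangle)^{-1/2}e^{-t^2/(4\langle r\rangle^2)}.$$
Each derivative of $u$ is $u$ times a polynomial in $t/(1-ir)$ and $1/(1-ir)$. It follows that $\|u\|_{H_p^\gamma}\lesssim r^{-\delta}$ and $\|u\|_{L_q}\lesssim r^\delta$.

Take $f(x)=\mathbb E\,u(\xi\cdot x)$ and $\hat\varphi(\omega)=e^{-(1+ir)|\omega|^2}$, so that $\mathrm R\varphi(\cdot,\xi)=\bar u$. Fourier inversion gives
$$(2\pi)^2\langle f^2,\varphi\rangle=\mathbb E\iint e^{-2(\omega_1^2+\omega_2^2)-2(1+ir)\omega_1\omega_2\,\xi\cdot\eta}\,d\omega_1d\omega_2.$$
The modulus of the integrand lies between $e^{-3(\omega_1^2+\omega_2^2)}$ and $e^{-(\omega_1^2+\omega_2^2)}$. Its phase is at most $2r|\omega_1\omega_2||\xi\cdot\eta|$ in absolute value. Since $\mathbb E|\xi\cdot\eta|\le d^{-1/2}$, the real part of the right side is at least $\pi/3-2r/\sqrt d=\pi/3-1>0$. By (4), $1\lesssim A_d\,r^{-2\delta}r^\delta$, so $A_d\gtrsim d^{\delta/2}$.

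**Failure for $p>3$.** Here constants may depend on $d$. Fix a nonzero $\Theta\in\mathcal S(\mathbb R^d)$ with spectrum in $|\omega|\le\frac14$. For $r\ge1$, set
$$f_\pm(x)=e^{i(x_1\pm x_2)}\Theta(x_1,x_2/r,x_3,\dots,x_d).$$
Then $|\hat f_\pm|\lesssim r$, and the spectrum lies in a fixed ball and in the slab $|\omega_2\mp1|\le1/(4r)$. A line through the origin meets it in a set of length $\lesssim1/r$. By (5) and the Hausdorff–Young inequality,
$$\|f_\pm\|_{p,\gamma}\lesssim r^{1-1/q}=r^{1/p}.$$

The product $h=f_+f_-$ satisfies $\langle h,\bar h\rangle\gtrsim r$. Its spectrum lies in a fixed ball and in the set where $|\omega_1-2|\le\frac12$ and $|\omega_2|\le1/(2r)$. Hence $\mathrm R\bar h(\cdot,\xi)$ vanishes unless $|\xi_2|\le1/r$. Bernstein's inequality gives $\|\mathrm R\bar h(\cdot,\xi)\|_{L_q}\lesssim\|h\|_{L_1}\lesssim r$. Therefore $\|\mathrm R\bar h\|_{q,0}\lesssim r^{1-1/q}$, and (4) yields $\|h\|_{p,\gamma}\ge\|h\|_{p,0}\gtrsim r^{1/q}$. Thus $A_d\gtrsim r^{1-3/p}$ for all $r\ge 1$.

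**Failure for $p=1$.** The ridges $e^{-(x_1\pm\epsilon x_2)^2/2}$, $0<\epsilon\le1$, have bounded norms. Their product is $e^{-x_1^2-\epsilon^2x_2^2}$. By (5), its planar profile $c$ satisfies
$$\hat c_\theta(\omega)=\frac{\pi|\omega|}{2\epsilon}\,e^{-\omega^2(\cos^2\theta+\epsilon^{-2}\sin^2\theta)/4}.$$
The even measure $\langle D\rangle^\gamma c_\theta(t)\,dt\,d\theta/2\pi$, placed on a great circle, represents the product in $\mathbb R^d$. Its total variation is at least
$$\mathbb E_\theta\sup_\omega|\hat c_\theta(\omega)|\gtrsim\int_0^{2\pi}\frac{d\theta}{(\epsilon^2\cos^2\theta+\sin^2\theta)^{1/2}},$$
which diverges as $\epsilon\to0$. ∎

We have not determined the exact power of $d$ in Item 2.

### 3.2 ReLU Networks and Additional Layers

Let $\Omega$ be the closed unit ball, and let $\mathcal N_p^\gamma(\Omega)$ be the space of restrictions with the quotient norm. For an integer $k\ge1$, the ReLU$^k$ space of [7] consists of the functions
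$$f(x)=\mathbb E\int_{-2}^2\frac{(\xi\cdot x-\tau)_+^k}{k!}\,v(\tau,\xi)\,d\tau,\qquad x\in\Omega,$$
which we norm by $\inf\|v\|_{p,0}$.

This space equals $\mathcal N_p^{k+1}(\Omega)$, with dimension-free equivalence of norms. To see this, fix an even $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Given a profile $a$, take $v=\partial_t^{k+1}(\chi a)$. Given $v$, multiply its $(k+1)$-fold primitive by $\chi$.

**Theorem 2.** *Let $d\ge2$, $1<p<\infty$ and $\gamma>1$. The following hold for $\mathcal N=\mathcal N_p^\gamma(\Omega)$, and hence for every ReLU$^k$ space with $k\ge1$.*

1. *$\|fg\|_{\mathcal N}\lesssim\|f\|_{\mathcal N}\|g\|_{\mathcal N}$, with a constant independent of $d$.*
2. *If $f_1,\dots,f_m\in\mathcal N$ are real and $\Phi\in C^\infty(\mathbb R^m)$, then $\Phi(f_1,\dots,f_m)\in\mathcal N$.*

*Proof.* For $f,g\in\mathcal N_p^\gamma(\mathbb R^d)$ with profiles $a,b$, define $f\star g=\mathrm B(\chi a)\,\mathrm B(\chi b)$. This equals $fg$ on $\Omega$. We claim that, for $1<\gamma'\le\gamma$,
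$$\|f\star g\|_{p,\gamma}\lesssim\|f\|_{p,\gamma}\|g\|_{p,\gamma'}+\|f\|_{p,\gamma'}\|g\|_{p,\gamma}.\tag{8}$$

By density, assume that $f,g\in\mathcal D$. Decompose $\mathrm B(\chi a)$ and $\mathrm B(\chi b)$ with the multipliers $\psi_j=\psi(2^{-j}\cdot)$ for $j\ge1$ and $\psi_0=1-\sum_{j\ge1}\psi_j$. Write $|F|_*=\|\langle t\rangle c\|_{p,0}$, where $c$ is the profile of $F$. Item 3 of Proposition 1, with $r=2^k$, replaces (7) by
$$\|Fg_k\|_{p,0}\lesssim2^{k/p}2^{k/q}|F|_*|g_k|_*=2^k|F|_*|g_k|_*.$$
For $M=\sum_{j\ge0}\varepsilon_j\langle2^j\rangle^\gamma\psi_j$, both $M(D)$ and $M'(D)$ map $H_p^\gamma$ to $L_p$. The identity $tM(D)=M(D)t+iM'(D)$ therefore replaces (1) by
$$\|\langle t\rangle M(D)(\chi u)\|_{L_p}\lesssim\|u\|_{H_p^\gamma}.$$
The summation in Theorem 1 now applies, because $\sum_{k\ge0}2^{k(1-\gamma')}<\infty$. We perform it over $j,k\le N$ and let $N\to\infty$ by lower semicontinuity. This proves (8) and Item 1.

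For Item 2, constants may depend on $d$. Let $h$ be real with $\|h\|_{p,\gamma}\le\tau$, where $\tau\ge1$. Fix $1<\gamma'<\gamma$ and define $\Lambda$ by $\Lambda^{\gamma-\gamma'}=\tau$. Split $h=h_1+h_2$ with $h_1=\psi_0(|D|/\Lambda)h$.

We have $\|h_2\|_{p,\gamma'}\lesssim1$ and $\|h_2\|_{p,\gamma}\lesssim\tau$. Induction with (8), used at both indices, bounds the $n$th iterated $\star$-power of $h_2$ by $C^n$ in the first norm and by $C^n\tau$ in the second. Since $1\in\mathcal N$, the exponential series gives $\|e^{ih_2}\|_{\mathcal N}\lesssim\tau$.

By Bernstein's inequality, each derivative of $e^{ih_1}$ is bounded by a constant times a power of $\tau$. We multiply by a cutoff and use the continuous embedding $\mathcal S\subset\mathcal N_p^\gamma$, which follows from (5). This bounds $\|e^{ih_1}\|_{\mathcal N}$ polynomially in $\tau$. Hence $\|e^{ih}\|_{\mathcal N}\lesssim\tau^N$ for some $N$.

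The $f_i$ are bounded, so we may assume that $\Phi$ has compact support. Then
$$\Phi(f_1,\dots,f_m)=(2\pi)^{-m}\int\hat\Phi(y)\,e^{i(y_1f_1+\dots+y_mf_m)}\,dy$$
converges in $\mathcal N$. ∎

### 3.3 Specific Configurations

The table summarizes the behavior of the product constant as $d\to\infty$.

| Activation and domain | $p=1$ | $1<p\le2$ | $2<p\le3$ | $3<p<\infty$ |
|---|---|---|---|---|
| $\rho_\gamma$ on $\mathbb R^d$, e.g. $\frac12e^{-\lvert t\rvert}$ | no algebra | bounded | polynomial growth | no algebra |
| ReLU on $\Omega$ | no algebra [6] | bounded | bounded | bounded |

If the product constant is $A$ and $\Phi(z)=\sum_{n\ge1}\Phi_nz^n$ is entire, then $\|\Phi(f)\|\le\sum_n|\Phi_n|A^{n-1}\|f\|^n$. Consider a fixed number of further layers built from gates and entire activations, such as sine or GELU, with bounded $\ell_1$ norms of the incoming weights. In the cases marked "bounded", they collapse into one hidden layer, with a norm bound independent of the dimension and the widths. The inputs to these layers must belong to the native space. For $p>1$, this excludes a single ReLU neuron whose kink crosses the interior of $\Omega$.

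## 4 Supporting Mathematical Results

### 4.1 Sector Multipliers

Let $(\omega,\zeta)$ be dual to $(t,s)\in\mathbb R^2$. For $\kappa\in\mathcal S(\mathbb R)$, $\lambda>0$ and $n\in\mathbb Z$, let $\mathrm T_n^\kappa$ be the Fourier multiplier with symbol $\kappa(-\lambda\zeta/\omega-n)$.

Square functions of such multipliers carry logarithmic losses [1, 5], but the weaker inequalities below do not. Single-annulus versions are standard (see, e.g., [11, Lemma 3]). The proof uses two classical devices: the sharp maximal function, and the interpolation argument behind Paley's inequality [16, Ch. XII].

**Lemma 2.** *Let $p_+=\max(p,q)$ and $p_-=\min(p,q)$. There is a continuous seminorm $[\cdot]$ on $\mathcal S(\mathbb R)$, depending only on $p$, such that*
$$\Big(\sum_n\|\mathrm T_n^\kappa h\|_{L_p}^{p_+}\Big)^{1/p_+}\le[\kappa]\,\|h\|_{L_p},\tag{9}$$
$$\Big\|\sum_n\mathrm T_n^\kappa h_n\Big\|_{L_p}\le[\kappa]\Big(\sum_n\|h_n\|_{L_p}^{p_-}\Big)^{1/p_-}.\tag{10}$$

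*Proof.* By duality, it suffices to prove (9) for all $p$. A dilation in $s$ reduces to $\lambda=1$.

The symbol of $\mathrm T_0$ is homogeneous of degree zero and smooth away from the origin. Hence $\mathrm T_0$ is of weak type $(1,1)$ and maps $L_\infty$ to BMO [12]. Moreover, $\mathrm T_n=\mathrm U_n^{-1}\mathrm T_0\mathrm U_n$, where $\mathrm U_n$ is composition with a measure-preserving shear. Plancherel's theorem gives $\sum_n\|\mathrm T_nh\|_{L_2}^2\lesssim\|h\|_{L_2}^2$. All these constants are controlled by a seminorm of $\kappa$.

Let $p\ge2$, and let $\#$ denote the sharp maximal function. The sublinear map $h\mapsto((\mathrm T_0\mathrm U_nh)^\#)_n$ is bounded from $L_2$ to $L_2(\mathbb Z\times\mathbb R^2)$ and from $L_\infty$ to $L_\infty(\mathbb Z\times\mathbb R^2)$. Marcinkiewicz interpolation and the Fefferman–Stein inequality $\|F\|_{L_p}\lesssim\|F^\#\|_{L_p}$, valid for $F\in L_2$, give (9).

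Let $p<2$, and take finitely many $\mu_n>0$ with $\sum\mu_n=1$. Give the $n$th copy of $\mathbb R^2$ the measure $\mu_n^2\,dt\,ds$. The map $h\mapsto(\mathrm T_nh/\mu_n)_n$ is bounded on $L_2$. It is of weak type $(1,1)$ because
$$\sum_n\mu_n^2\,\big|\{|\mathrm T_nh|>\tau\mu_n\}\big|\lesssim\sum_n\mu_n\frac{\|h\|_{L_1}}\tau=\frac{\|h\|_{L_1}}\tau.$$
Therefore $\sum\mu_n^{2-p}\|\mathrm T_nh\|_{L_p}^p\lesssim\|h\|_{L_p}^p$. Choosing $\mu_n$ proportional to $\|\mathrm T_nh\|_{L_p}^q$ gives (9). ∎

### 4.2 A Radon-Domain Product Formula

For $h$ supported in $|s|\le2$, put $\mathrm Sh(x,y)=\int h(x+sy,s)\,ds$. The substitution $s=\tan\theta$ shows that
$$\|\mathrm Sh\|_{p,0}\lesssim\|h\|_{L_p(\mathbb R^2)}.\tag{11}$$
From now on, $\kappa$ is fixed, with $\hat\kappa$ supported in $[-3,3]$ and equal to $1$ on $[-\frac52,\frac52]$. Every bounded continuous $u$ with spectrum in $[-2\lambda,2\lambda]$ then has the sampling expansion $u(y)=\sum_nu(n/\lambda)\kappa(\lambda y-n)$.

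**Lemma 3.** *Let $0<\lambda\le1$. Let $h$ be supported in $|s|\le1$, with the functions $h(\cdot,s)$ bounded in $\mathcal S(\mathbb R)$ and having spectra in $|\omega|\ge5$. Let $g_s(x,y)$ be bounded and continuous on $|s|\le 1$. Assume that*

- *$x\mapsto g_s(x,y)$ has spectrum in $[-1,1]$;*
- *$y\mapsto g_s(t-sy,y)$ has spectrum in $[-2\lambda,2\lambda]$.*

*Put $G_n(t,s)=g_s(t-sn/\lambda,n/\lambda)$. Then*
$$F(x,y):=\int g_s(x,y)\,h(x+sy,s)\,ds=\sum_n\mathrm S\big[\mathrm T_n^\kappa(G_nh)\big](x,y),$$
*and*
$$\|F\|_{p,0}\lesssim\sup_N\Big\|\sum_{|n|\le N}\mathrm T_n^\kappa(G_nh)\Big\|_{L_p}.\tag{12}$$

*Proof.* Sample $y\mapsto g_s(t-sy,y)$ and then set $t=x+sy$. This gives $g_s(x,y)=\sum_nG_n(x+sy,s)\kappa(\lambda y-n)$. Hence
$$F=\sum_n\kappa(\lambda y-n)\,\mathrm S[G_nh],$$
with bounded pointwise convergence.

The function $u=G_nh$ has $t$-spectrum in $|\omega|\ge4$. At a fixed $\omega$, the operator $\mathrm T_n^\kappa$ is a convolution in $s$ whose kernel is supported in $|s|\le3\lambda/|\omega|$. So $\mathrm T_n^\kappa u$ is supported in $|s|\le2$.

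The Fourier transform of $\mathrm Su$ in $x$ is $\hat u(\omega,-\omega y)$. At $\zeta=-\omega y$, the symbol of $\mathrm T_n^\kappa$ equals $\kappa(\lambda y-n)$. Thus $\kappa(\lambda y-n)\mathrm Su=\mathrm S[\mathrm T_n^\kappa u]$, which proves the formula. Inequality (12) follows from (11) and lower semicontinuity. ∎

### 4.3 Proof of Proposition 1

**Items 1 and 3, case (H).** With the notation (6), $fg=\mathbb E_{O,\alpha}F(O^{\mathsf T}\cdot)$, where
$$F(z)=\mathbb E_\theta\,a_\xi(e_\theta\cdot z)\,b_\eta(e_{\theta+\alpha}\cdot z).$$
Fix $O$ and $\alpha$, with $\sin\alpha\ne0$. After cutting the circle into four arcs and rotating, it suffices to treat the contribution of $|\theta|\le\pi/4$.

For $s=\tan\theta\in[-1,1]$, put
$$h(t,s)=\frac{\cos^2\theta}{2\pi}\,a_\xi(t\cos\theta),\qquad g_s(z)=b_\eta(e_{\theta+\alpha}\cdot z).$$
The $t$-spectrum of $h$ lies in $|\omega|\ge8/\sqrt2>5$. Also,
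$$e_{\theta+\alpha}\cdot(t-sy,y)=t\cos(\theta+\alpha)+y\,\frac{\sin\alpha}{\cos\theta}.$$
Thus Lemma 3 applies with $\lambda=|\sin\alpha|$, and
$$G_n(t,s)=b_\eta(z_n),\qquad z_n=t\cos(\theta+\alpha)\pm\frac n{\cos\theta},$$
where $\pm$ is the sign of $\sin\alpha$. The points $z_n$ are $1$-separated, however small $\lambda$ is.

For $p\le2$, inequalities (12), (10) and (3) give
$$\|F\|_{p,0}^p\lesssim\iint|h|^p\sum_n|G_n|^p\,dt\,ds\lesssim\mathbb E_\theta\|a_\xi\|_{L_p}^p\|b_\eta\|_{L_p}^p.$$
The constant is independent of $\alpha$. Lemma 1 and the independence of $\xi$ and $\eta$ give Item 1 in this case.

For general $p$, inequalities (12), (10) and Hölder's inequality give
$$\|F\|_{p,0}\lesssim\sum_n\|G_nh\|_{L_p}\lesssim r^{1/q}\Big(\sum_n\langle n/r\rangle^p\|G_nh\|_{L_p}^p\Big)^{1/p}.$$
Since $|n|\le|t|+|z_n|$, we have $\langle n/r\rangle\lesssim\langle t/r\rangle\langle z_n/r\rangle$. Applying (3) to $b_\eta$ and to $tb_\eta(t)/r$, we obtain
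$$\|F\|_{p,0}^p\lesssim r^{p/q}\,\mathbb E_\theta\|\langle t/r\rangle a_\xi\|_{L_p}^p\|\langle t/r\rangle b_\eta\|_{L_p}^p.$$
Lemma 1 gives Item 3 in this case.

**Items 1 and 3, case (L).** Let $m(\omega)$ be $|\omega|/2$ times an even smooth cutoff equal to $1$ on $[-17,17]$. Its convolution kernel is $O(\langle t\rangle^{-2})$. For $u$ on $\mathbb R^2$, put
$$\mathrm Qu(t,\beta)=m(D_t)\,\mathrm Ru(t,e_\beta).$$
By (5), $\mathrm Qu$ is the profile of $u$ if $u\in\mathcal S(\mathbb R^2)$ has spectrum in $|\omega|\le17$.

The operator $\mathrm Q$ is bounded on $L_2$, by Plancherel's theorem in polar coordinates. It maps $L_1$ boundedly into both $L_\infty(d\beta;L_1(dt))$ and $L_\infty$. Interpolation [2] gives
$$\mathrm Q:L_p\to L_q(d\beta;L_p(dt))\quad(1<p\le2),\qquad\mathrm Q:L_{3/2}\to L_3.\tag{13}$$
The second bound is a band-limited form of an estimate of Oberlin and Stein [9].

Put $c_\beta=\mathrm Q(a_\xi\otimes b_\eta)(\cdot,\beta)$, with $\beta$ uniform and independent of the variables in (6). Write $\xi\cos\beta+\eta\sin\beta=\nu v$, where $|v|=1$ and $\nu\ge0$. Then
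$$f(x)g(x)=\mathbb E\,c_\beta(\nu\,v\cdot x),\qquad\nu^2=1+\cos\alpha\sin2\beta\ge\tfrac12\max(\sin^2\alpha,\cos^22\beta).$$
Let $\mathbb E'$ denote expectation over $(O,\theta)$. Given $(\alpha,\beta)$, the direction $v$ is uniform. Lemma 1 for lines therefore yields
$$\|fg\|_{p,0}\le\mathbb E_\alpha\mathbb E_\beta\Big[\nu^{-1/p}\big(\mathbb E'\|c_\beta\|_{L_p}^p\big)^{1/p}\Big].\tag{14}$$

Suppose that $p\le2$, and put $N(\alpha)=\mathbb E_\beta\nu^{-1}\lesssim\log(2/|\sin\alpha|)$. Apply Hölder's inequality in $\beta$, Minkowski's inequality (as $q\ge p$), (13), and Hölder's inequality in $\alpha$:
$$\begin{aligned}\|fg\|_{p,0}&\le\mathbb E_\alpha\Big[N^{1/p}\Big(\mathbb E'\big(\mathbb E_\beta\|c_\beta\|_{L_p}^q\big)^{p/q}\Big)^{1/p}\Big]\\&\lesssim\mathbb E_\alpha\Big[N^{1/p}\big(\mathbb E'\|a_\xi\|_{L_p}^p\|b_\eta\|_{L_p}^p\big)^{1/p}\Big]\\&\le\big(\mathbb E_\alpha N^{q/p}\big)^{1/q}\|f\|_{p,0}\|g\|_{p,0}.\end{aligned}$$
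The moments of $\log(2/|\sin\alpha|)$ are finite for $d=2$. They decrease with $d$, because $|\sin\alpha|$ increases stochastically. This completes Item 1.

For Item 3, observe that
$$\mathrm R(a_\xi\otimes b_\eta)(t,e_\beta)=\frac1{|\cos\beta|}\int a_\xi\Big(\frac{t-y\sin\beta}{\cos\beta}\Big)b_\eta(y)\,dy.$$
We use this when $|\cos\beta|\ge|\sin\beta|$, and the symmetric formula otherwise. It follows that
$$\|c_\beta\|_{L_p}\lesssim\|a_\xi\|_{L_p}\|b_\eta\|_{L_1}+\|a_\xi\|_{L_1}\|b_\eta\|_{L_p}\lesssim r^{1/q}\|\langle t/r\rangle a_\xi\|_{L_p}\|\langle t/r\rangle b_\eta\|_{L_p}.$$
Since $\mathbb E_\beta\nu^{-1/p}\lesssim1$ uniformly in $\alpha$, inequality (14) and Jensen's inequality complete Item 3.

**Item 2.** Now $d=2$ and $f,g\in\mathcal D$. For $\tilde\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, the map $a\mapsto\mathrm B(\tilde\psi(D_t)a)$ is bounded on $L_\infty$. By Plancherel's theorem, it is also bounded on $L_2$. Taking $\tilde\psi=1$ on $\frac14\le|\omega|\le16$ and interpolating, we get
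$$\|f\|_{L_3(\mathbb R^2)}\lesssim\|f\|_{3,0},\qquad\|g\|_{L_3(\mathbb R^2)}\lesssim\|g\|_{3,0}.\tag{15}$$
In case (L), the claim follows from (15), since (13) gives
$$\|fg\|_{3,0}\lesssim\|fg\|_{L_{3/2}}\le\|f\|_{L_3}\|g\|_{L_3}.$$

In case (H), cut the profile of $f$ into four arcs and define $h$ as before, so that $\|h\|_{L_3}\lesssim\|f\|_{3,0}$. Apply Lemma 3 with $g_s=g$ and $\lambda=1$. Then $G_n(t,s)=g(t-sn,n)$, and we use this formula for all $s\in\mathbb R$. Any points of the form $(x_n,n)$ are $1$-separated, so (3) gives
$$\sum_n\|G_n\|_{L_\infty}^3\lesssim\|g\|_{L_3}^3.\tag{16}$$

Decompose $\kappa=\sum_{l\ge0}\kappa_l$ dyadically, with $\kappa_l$ supported in $[-2^l,2^l]$. Put $\chi_l=\chi(2^{-l-1}\cdot)$. The seminorms $[\kappa_l]$ decay faster than any power of $2^{-l}$, while $[\chi_l]$ grows at most like a power of $2^l$.

The spectrum of $G_n$ lies on the segment $\{(\tau,-n\tau):|\tau|\le1\}$. Multiplication by $G_n$ therefore preserves $\zeta+n\omega$ and changes $\omega$ by at most $1$. The spectrum of $h-\mathrm T_n^{\chi_l}h$ lies in the set where $|\omega|\ge5$ and $|\zeta+n\omega|\ge2^{l+1}|\omega|$. After multiplication by $G_n$, it still avoids the sector $|\zeta+n\omega|\le2^l|\omega|$. Hence
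$$\mathrm T_n^{\kappa_l}(G_nh)=\mathrm T_n^{\kappa_l}\big(G_n\mathrm T_n^{\chi_l}h\big).$$
By (10), Hölder's inequality, (16) and (9),
$$\Big\|\sum_{|n|\le N}\mathrm T_n^{\kappa_l}(G_nh)\Big\|_{L_3}\le[\kappa_l]\Big(\sum_n\|G_n\|_{L_\infty}^{3/2}\|\mathrm T_n^{\chi_l}h\|_{L_3}^{3/2}\Big)^{2/3}\lesssim[\kappa_l][\chi_l]\,\|g\|_{L_3}\|h\|_{L_3}.$$
Summing over $l$ and using (12) and (15) completes the proof. ∎

### 4.4 Proof of Proposition 2

Write $A_d=A_d(3,\gamma)$. Suppose first that $d\ge4$, and let $f,g\in\mathcal D$. Put $a^O_\theta=a_{Oe_\theta}$ and define $b^O$ likewise. By (6), $fg=\mathbb E_OF_O(O^{\mathsf T}\cdot)$, where
$$F_O(z)=\frac1{4\pi^2}\iint_{[0,2\pi]^2}w(\theta'-\theta)\,a^O_\theta(e_\theta\cdot z)\,b^O_{\theta'}(e_{\theta'}\cdot z)\,d\theta\,d\theta'.$$
We separate the variables in $w$ on a family of Whitney squares.

The function $\ell(\alpha)=(\sqrt d+d|\cot\alpha|)^{-1}$ is $1$-Lipschitz and vanishes exactly where $\sin\alpha=0$. It satisfies $|w'|\le w/\ell$. Consider the maximal dyadic subsquares $K=I\times J$ whose side $\ell_K$ is at most $\inf_K\ell(\theta'-\theta)$. They partition $[0,2\pi]^2$ up to a null set.

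By maximality, $\ell_K\le\ell\le6\ell_K$ on $K$. The oscillation of $\log w$ on $K$ is at most $2$, so $w$ is comparable there to $w_K=\sup_Kw$. Since $\mathbb E\cot^2\alpha=1/(d-3)$,
$$\sum_Kw_K\lesssim\mathbb E\,\ell(\alpha)^{-2}\le2d+\frac{2d^2}{d-3}\le10d.\tag{17}$$

Extend $w$ from the interval $J-I$ to a function $W$ that decreases linearly to zero over a distance $\ell_K$ on each side. Then
$$\|\hat W\|_{L_1}\lesssim\|W\|_{L_2}^{1/2}\|W'\|_{L_2}^{1/2}\lesssim w_K.$$
The contribution of $K$ to $F_O$ is an integral of products of planar functions:
$$\frac1{2\pi}\int\hat W(\tau)\,\mathrm B\big(1_Ie^{-i\tau\theta}a^O\big)\,\mathrm B\big(1_Je^{i\tau\theta}b^O\big)\,d\tau.$$
The planar product inequality and Hölder's inequality give
$$\|F_O\|_{3,\gamma}\lesssim A_2\Big(\sum_Kw_K\Big)^{2/3}\Big(\sum_Kw_K\|1_Ia^O\|_{3,\gamma}^3\|1_Jb^O\|_{3,\gamma}^3\Big)^{1/3}.$$
The expectation over $O$ of the last sum is at most a constant times
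$$\mathbb E\|a_\xi\|_{H_3^\gamma}^3\|b_\eta\|_{H_3^\gamma}^3=\|f\|_{3,\gamma}^3\|g\|_{3,\gamma}^3.$$
Lemma 1 and (17) prove the claim for $d\ge4$.

It remains to show that $A_3\lesssim A_4$. Write $\xi\in\mathbb S^3$ as $(\varrho\xi',\xi_4)$, where $\xi'$ is uniform on $\mathbb S^2$ and independent of $\varrho\in[0,1]$. The restriction of $\mathrm Ba$ to $\mathbb R^3$ is $\mathrm Ba'$, with $a'_{\xi'}=\mathbb E[a_\xi(\varrho\,\cdot)\mid\xi']$. We have $\|u(\varrho\,\cdot)\|_{H_3^\gamma}\lesssim\varrho^{-1/3}\|u\|_{H_3^\gamma}$ and $\mathbb E\varrho^{-1/2}<\infty$. By Hölder's inequality, restriction is bounded. A bounded extension is given by
$$a_\xi(t)=\frac{1_{\{\varrho\ge1/2\}}}{\mathbb P(\varrho\ge1/2)}\,a'_{\xi'}(t/\varrho).$$
Extending two functions, multiplying them and restricting the product gives $A_3\lesssim A_4$. ∎

## References

[1] N. Accomazzo, F. Di Plinio, P. Hagelstein, I. Parissis, and L. Roncal, *Directional square functions*, arXiv:2004.06509 (2020).

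[2] A. Benedek and R. Panzone, *The spaces $L^p$, with mixed norm*, Duke Mathematical Journal, 28 (1961), pp. 301–324.

[3] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[4] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Annales Scientifiques de l'École Normale Supérieure, 14 (1981), pp. 209–246.

[5] A. Córdoba, *Geometric Fourier analysis*, Annales de l'Institut Fourier, 32 (1982), pp. 215–226.

[6] W. E and S. Wojtowytsch, *Representation formulas and pointwise properties for Barron functions*, arXiv:2006.05982 (2020).

[7] J. He and Z. Tian, *Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks*, arXiv:2606.24795 (2026).

[8] T. Marwah, Z. C. Lipton, J. Lu, and A. Risteski, *Neural network approximations of PDEs beyond linearity: A representational perspective*, arXiv:2210.12101 (2022).

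[9] D. M. Oberlin and E. M. Stein, *Mapping properties of the Radon transform*, Indiana University Mathematics Journal, 31 (1982), pp. 641–650.

[10] G. Pisier, *Riesz transforms: A simpler analytic proof of P. A. Meyer's inequality*, in Séminaire de Probabilités XXII, Springer, 1988, pp. 485–501.

[11] A. Stefanov, *Pseudodifferential operators with rough symbols*, arXiv:math/0701856 (2007).

[12] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[13] E. M. Stein and J.-O. Strömberg, *Behavior of maximal functions in $\mathbb R^n$ for large $n$*, Arkiv för Matematik, 21 (1983), pp. 259–269.

[14] R. S. Strichartz, *Multipliers on fractional Sobolev spaces*, Journal of Mathematics and Mechanics, 16 (1967), pp. 1031–1060.

[15] M. Unser, *From kernel methods to neural networks: A unifying variational formulation*, arXiv:2206.14625 (2022).

[16] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
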